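# Feature Diversity and Trainability in Infinite-Depth Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The branches of a depth-$L$ residual network are commonly scaled by $L^{-\alpha}$. Yang, Yu, Zhu and Hayou proposed $\alpha=1/2$ because it maximizes *feature diversity*, but proved no link between diversity and the loss. For two-layer blocks, as in transformers, later work has favored $\alpha=1$. We classify these scalings by training time, for a class of two-layer blocks that includes perceptrons, convolutions, message passing and attention heads.

For $\alpha=1/2$, the loss of every realizable task satisfies a Polyak–Łojasiewicz inequality on every ball around the initialization, with a constant independent of width and depth. With a suitable fixed output multiplier, gradient flow therefore fits every such task at a size-independent exponential rate. For $\alpha>1/2$, a task that is visible only to compositions of $k\ge3$ blocks causes a plateau of length $\Omega(L^{(\alpha-1/2)(k-2)})$, and this exponent is sharp. Thus $1/\sqrt L$ is the only stable scaling that keeps every realizable task trainable as depth grows.

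## 1 Introduction

A depthwise parametrization says how the branch multiplier and the learning rate of a residual network depend on its depth $L$. Yang et al. [19] classified these rules. The stable, nontrivial and faithful ones form a segment: the multiplier is proportional to $L^{-\alpha}$ with $\alpha\in[1/2,1]$, and the SGD learning rate is proportional to $L^{2\alpha-1}$. At $\alpha=1/2$ the features trace a Brownian-like path through depth. Elsewhere on the segment the path is smooth, and [19] calls the network redundant.

That work leaves two questions open.

1. **In what sense is a parametrization optimal?** It observes that no a priori definition is available, and prefers feature diversity on intuitive and empirical grounds.
2. **What is optimal when a block has two layers?** At $\alpha=1/2$ each block is asymptotically linear in its weight updates. For this reason, later work recommends $\alpha=1$, known as CompleteP [7, 10].

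We propose a criterion that refers only to the loss: *whatever the architecture can fit, training should fit in a time that does not grow with depth.* For two-layer blocks, exactly one exponent meets it.

| Branch multiplier | Features along depth | Gradient flow time on a realizable task of order $k\ge3$ |
|---|---|---|
| $L^{-1/2}$ | diverse | $O(1)$ |
| $L^{-\alpha}$, $\alpha>1/2$ | redundant | $\Omega(L^{(\alpha-1/2)(k-2)})$ |
| $L^{-1}$ (CompleteP) | redundant | $\Omega(L^{(k-2)/2})$ |

### 1.1 Optimality of the $1/\sqrt L$ Scaling

We prove that feature diversity cannot be removed by training. After any change of the weights of bounded Frobenius norm, every window of depth still contains a layer whose features span all that the architecture can compute on the data (Theorem 6.1). The bound on the change is arbitrary, and the change may depend on the initialization in any way.

It follows that the tangent kernel is uniformly nondegenerate on the whole ball (Theorem 5.3). Beyond regularity, nothing is assumed about the block. The width only needs to exceed a multiple of $\log L$.

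### 1.2 Impossibility Results for Redundant Scalings

When $\alpha>1/2$, the network starts within distance of order $\sigma\propto L^{1/2-\alpha}$ of the identity map. A signal that must pass through $k$ blocks then has size $\sigma^k$. We show that the loss stays flat for a time of order at least $\sigma^{2-k}$ (Theorem 5.4), and we give a matching example (Theorem 5.5).

Copying a token across $k$ attention windows is such a task. A network with $k$ blocks can represent it, and the time needed to learn it diverges as blocks are added.

## 2 Related Works

### 2.1 Depth Scaling

Training limits for $\alpha=1/2$ were derived in [4, 19] and studied further in [20]. The trade-off between $\alpha=1/2$ and $\alpha=1$ for transformers is discussed in [3, 10]. Rigorous limits for $\alpha=1$ over a bounded training horizon are proved in [5, 6, 7].

Zhou and Bordelon [21] combine diversity with nonlinear updates inside blocks, by changing the network's shape or correlating its initialization, and they report empirical gains from diversity. These works describe limits. Our question is which tasks the networks learn, and how fast.

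### 2.2 Convergence and Plateaus

The closest work is by Gassiat and Suciu [12]. For a bracket-generating control-affine system of fixed dimension, they show that a Brownian initial control leaves no saddle point at finite distance, and they point out the relevance to residual networks. The idea that roughness pushes saddles to infinity is theirs, building on Malliavin's proof of Hörmander's theorem. Their result gives no control as the dimension grows. Theorem 5.3 is uniform in the width, applies to finite networks whose weights enter nonlinearly, and needs no bracket hypothesis.

Convergence proofs such as [2, 11, 14] start from a kernel that is positive definite at initialization and keep the weights close enough for it to remain so. Universality of the initial kernel under $1/\sqrt L$ scaling is studied in [13]. Our passage from a kernel bound to convergence, using an output multiplier, is the argument of [8].

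Power-law escape times from small initializations are known for feedforward networks [15, 17], and our notion of order is analogous to leap complexity [1]. Here the small parameter is forced by the depth rule, and the number of layers diverges with it. Our proofs also adapt Davie's argument for rough differential equations [9] and the graded dilations of Rothschild and Stein [16].

## 3 Warm-Up: Copying a Token with a Linear Network

Take one sequence with positions $0,\dots,k$. Position $0$ holds a vector $U\in\mathbb R^n$ and the other positions start at zero. Each block reads the previous position:
$$x^l_p=x^{l-1}_p+aL^{-\alpha}B^lA^lx^{l-1}_{p-1},\qquad 1\le p\le k.$$
The output $f$ is $\omega V^\top x_k^L/n$ minus its initial value, and the target is $1$.

Put $\sigma=aL^{1/2-\alpha}$ and $M^l=L^{-1/2}B^lA^l$. Expanding the recursion gives
$$f=\omega\sigma^kF,\qquad F=\sum_{l_1<\dots<l_k}\tfrac1nV^\top M^{l_k}\cdots M^{l_1}U-(\text{its initial value}).\tag{1}$$
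The function $F$ does not involve $\alpha$. With learning rate $\sigma^{-2}$, gradient flow for the weights $\theta=(A^l,B^l)_l$ on $\frac12(1-f)^2$ is
$$\dot\theta=\omega\sigma^{k-2}(1-f)\nabla F.\tag{2}$$
So all parametrizations follow the same curve, at a speed proportional to $\sigma^{k-2}$. For $k\ge3$, this speed survives the limit $L\to\infty$ only if $\alpha=1/2$.

A nonlinear network has no such expansion. Moreover, after training, the input of each block depends on the initial weights of all blocks. The cancellation that makes $L$ branches sum to $\sqrt L$ must therefore be proved uniformly over trained weights. Appendix A does this.

## 4 Preliminaries for the General Case

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm. For matrices with $n$ or $rn$ rows, let
$$\langle X,X'\rangle=\operatorname{tr}(X^\top X')/n,\qquad\|X\|=|X|/\sqrt n,\qquad Q(X)=X^\top X/n.$$
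The orthogonal projection onto a subspace $E$ is $\Pi_E$.

Constants $c,C$ never depend on $n$ or $L$. An event holds *with high probability* (w.h.p.) if there are constants $L_0,C_0,c_0>0$ such that its probability is at least $1-e^{-c_0n}$ whenever $L\ge L_0$ and $n\ge C_0\log L$.

### 4.1 Data and Blocks

Let $S$ be the finite set of *sites*, that is, pairs of a training example and a position in it. The inputs form a matrix $\xi\in\mathbb R^{d\times S}$. A matrix $\Gamma\in\mathbb R^{N\times S}$ selects or pools the sites where predictions are read. The labels are $y\in\mathbb R^N\setminus\{0\}$. We call $(\xi,\Gamma,y)$ a *task*.

As in [7], a block is a sum of units. A *unit* is any map $\psi:\mathbb R^{r\times S}\to\mathbb R^{r\times S}$ whose derivative is bounded and Lipschitz. It acts on an $rn\times S$ matrix by acting on each of its $n$ groups of $r$ rows.

In the following examples $\phi$ is GELU, SiLU or tanh, and unused output rows are zero.

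- **Perceptron:** $\psi(h)_p=\phi(h_p)$.
- **Causal convolution:** $\psi(h)_{1,p}=\phi(h_{1,p}+h_{2,p-1})$, with zero padding. Summing over graph neighbors in place of $p-1$ gives message passing.
- **Attention head:** the rows hold queries, keys and values, each normalized by $x\mapsto x/\sqrt{1+|x|^2}$, and $\psi$ is softmax attention with any mask.

Several units placed in parallel again form a unit.

### 4.2 Our Setup

The residual stream $X^l\in\mathbb R^{n\times S}$ and the output are
$$X^0=U\xi,\qquad X^l=X^{l-1}+aL^{-\alpha}B^l\psi(A^lX^{l-1}),$$
$$f(\theta)=\frac\omega n\,\Gamma\big(X^L(\theta)-X^L(\theta_0)\big)^\top V.$$
The constants $a,\omega>0$ are the branch and output multipliers. As in [8], we subtract the initial output.

The layers $U\in\mathbb R^{n\times d}$ and $V\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. They are frozen, as in the linear theory and the perceptron experiments of [19].

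The trained weights are $\theta=(A^l,B^l)_{l\le L}$, with $A^l\in\mathbb R^{rn\times n}$ and $B^l\in\mathbb R^{n\times rn}$. Their initial value $\theta_0=(A^l_0,B^l_0)_l$ has independent $\mathcal N(0,1/n)$ entries. Training is the gradient flow
$$\dot\theta_t=-\sigma^{-2}\nabla\mathcal L(\theta_t),\qquad\mathcal L=\tfrac12|f-y|^2,\qquad\sigma=aL^{1/2-\alpha}.$$
The rate $\sigma^{-2}\propto L^{2\alpha-1}$ is the stable and nontrivial choice in [19].

Write $\mathcal L_t=\mathcal L(\theta_t)$ and $\mathcal B(R)=\{\theta:|\theta-\theta_0|\le R\}$. The tangent kernel is $H(\theta)=\sigma^{-2}Df(\theta)Df(\theta)^\top$. We have
$$-\dot{\mathcal L}_t=(f-y)^\top H(f-y)=\sigma^2|\dot\theta_t|^2,\qquad|\theta_t-\theta_0|^2\le t\sigma^{-2}(\mathcal L_0-\mathcal L_t),\tag{3}$$
where the inequality is Cauchy–Schwarz. In particular, the flow exists for all time.

## 5 Classification of Depthwise Parametrizations

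For a subspace $E\subset\mathbb R^S$, let $\psi[E]$ be the span of the rows of $\psi(h)$, over all $h$ with rows in $E$. Call $E$ *invariant* if $\psi[E]\subset E$. Define
$$E_0=\text{row space of }\xi,\qquad E_{j+1}=E_j+\psi[E_j].$$
The sequence stabilizes at $E_\infty$, the smallest invariant subspace containing $E_0$.

By induction, the rows of $X^l$ lie in $E_l$. So for every width, depth, multiplier and choice of weights, the output lies in
$$\mathcal Y=\Gamma\,\psi[E_\infty].$$

**Definition 5.1 (Realizability and order).** A task is *realizable* if $y\in\mathcal Y$. It has *order at least $k$* if $\Gamma^\top y\perp E_{k-1}$.

Every task that some network of some size can fit is realizable. Order at least $k$ means that the labels are uncorrelated with all that $k-1$ blocks can compute.

**Example (Copying).** Take the two sequences $(\pm1,0,\dots,0)$, with positions $0,\dots,(k-1)w+1$. The label is the first token, and it is read at the last position. Use the causal convolution with $w=1$, or attention from each position $p$ to $p-w,\dots,p$. A perceptron may be added in parallel.

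By induction, each element of $E_j$ takes the same value on both sequences at every position $p>jw$. So the order is at least $k$.

Since $\psi(0)=0$, the space $\psi[E_\infty]$ contains the rows of $D\psi(0)h=\lim_{\epsilon\to0}\psi(\epsilon h)/\epsilon$ whenever $h$ has rows in $E_\infty$. Hence it contains the shift, or respectively the window average, of each element of $E_\infty$. Applying this operation $k$ times to $\xi$ and reading the last position gives a nonzero multiple of $y$. So the task is realizable.

**Definition 5.2 (Depth-uniformity).** An exponent $\alpha$ is *depth-uniform* if, for every unit and every realizable task, there are multipliers $a,\omega$ with the following property. For each $\epsilon>0$ there is a time $T$ such that $\mathbb P(\mathcal L_T\le\epsilon\mathcal L_0)\to1$ as $n\to\infty$ and then $L\to\infty$.

### 5.1 Main Results

**Theorem 5.3 (No plateaus at $\alpha=1/2$).** Let $\alpha=1/2$, and fix any unit, any realizable task and any $a>0$.

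(a) For every $R$ there is $\mu(R)>0$ such that w.h.p.
$$z^\top H(\theta)z\ge\omega^2\mu(R)|z|^2\qquad\text{for all }\theta\in\mathcal B(R)\text{ and }z\in\mathcal Y.$$

(b) For every $T$ there is $\mu_T>0$ such that w.h.p., for every $\omega$, we have $\dot{\mathcal L}_t\le-2\omega^2\mu_T\mathcal L_t$ throughout $[0,T]$.

(c) If $\omega>|y|/(a\sqrt{\mu(1)})$, then w.h.p. $\mathcal L_t\le e^{-2\omega^2\mu(1)t}\mathcal L_0$ for all $t\ge0$.

The next result shows that every redundant scaling behaves differently.

**Theorem 5.4 (Plateaus at $\alpha>1/2$).** Let $\alpha>1/2$, and fix any unit and any task of order at least $k\ge3$. There is $C$ such that w.h.p., for every $\omega$,
$$\mathcal L_t\ge\mathcal L_0-C\omega\sigma^k\qquad\text{for all }t\le\frac{\sigma^{2-k}}{C\omega}.$$

**Theorem 5.5 (The exponent is sharp).** The task of Section 3 is realizable and has order at least $k$. For $k\ge3$ there is $C_k$ such that, for all $L\ge k$, all $\alpha,a,\omega$ and all $\epsilon\in(0,1)$,
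$$\lim_{n\to\infty}\mathbb P(\mathcal L_T\le\epsilon\mathcal L_0)=1\qquad\text{at }T=\frac{C_k\,\sigma^{2-k}}{\omega\sqrt\epsilon}.$$

Theorem 5.3(c), together with Theorem 5.4 applied to the copying task, gives the classification.

**Corollary 5.6.** An exponent $\alpha\ge1/2$ is depth-uniform if and only if $\alpha=1/2$.

### 5.2 Subtlety: The Role of the Output Multiplier

Parts (a) and (b) of Theorem 5.3 hold for every $\omega$. They cover arbitrarily large balls, on which the features and the kernel can be far from their initial values.

Part (c) asks $\omega$ to exceed a constant, so that the weights cannot escape to infinity. This constant does not depend on $n$ or $L$. Since $V$ is frozen, fitting the labels still moves $X^L$ by at least $c/\omega$, so the feature update does not vanish in the limit.

## 6 Feature Diversity

Theorem 5.3 rests on the following statement about hidden features.

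**Theorem 6.1 (Diversity survives training).** Let $\alpha=1/2$. For every $R$ and every $0\le\lambda_1<\lambda_2\le1$ there is $\mu>0$ such that w.h.p. each $\theta\in\mathcal B(R)$ has a layer $l\in[\lambda_1L,\lambda_2L]$ with
$$Q(X^l)\succeq\mu\,\Pi_{E_\infty}.$$

The intuition is as follows. Over a typical fraction $\tau$ of the layers, the initial weights move the features by about $\sqrt\tau$, in fresh directions. A bounded weight update moves them by much less. So if one more block could produce a function of the data that the features do not yet span, the rank of $Q(X^l)$ would increase. Wherever the rank is locally constant, the features therefore span an invariant subspace. They cannot have lost the inputs, because the layers are uniformly invertible. Hence they span $E_\infty$.

The same estimates explain the plateau. If we magnify the directions that first appear in $E_j$ by $\sigma^{-j}$, a redundant network near its initialization becomes a $1/\sqrt L$ network with a different unit. Stability of the magnified network says that the original one carries a signal of size $O(\sigma^k)$ outside $E_{k-1}$.

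## 7 Limitations

The results concern full-batch gradient flow on a fixed dataset, with frozen input and output layers, smooth units and no normalization of the residual stream. Minibatch noise or Adam may shorten the plateaus. We give no estimate of $\mu(R)$ in terms of the data, and we do not prove convergence to zero loss for small $\omega$.

Some architectures have no tasks of high order. For a perceptron with nonpolynomial activation, distinct inputs and a constant input coordinate, $E_1=\mathbb R^S$. Also, the nonlinear updates of $\alpha=1$ may give better constants or better generalization on a given task. What we prove is an asymmetry in depth: the training time at $\alpha=1/2$ can be kept bounded on every realizable task, while for $\alpha>1/2$ each power of $L$ is exceeded on some task.

## Appendix A: A Uniform Estimate over Short Stretches of Depth

For an interval of layers $I=(s,u]$, write $\tau_I=|I|/L$. The interval is *dyadic* if it has the form $(j2^m,(j+1)2^m]$. For numbers $w_l$, write $w(I)=(\sum_{l\in I}w_l^2)^{1/2}$.

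Call $\Theta:\mathbb R^{r\times q}\to\mathbb R^{r\times q}$ *$\Lambda$-admissible* if, for all $g,h$,
$$|\Theta(h)|\le\Lambda(1+|h|),\qquad|\Theta(g)-\Theta(h)|\le\Lambda(1+|h|)|g-h|.$$
We study the recursion in $\mathbb R^{n\times q}$
$$Y^l=Y^{l-1}+L^{-1/2}B^l\Theta(A^lY^{l-1}).\tag{4}$$
Its increments will be compared with
$$G_I(Y)=L^{-1/2}\sum_{l\in I}B_0^l\Theta(A_0^lY).$$
For each $\tau\le1$, fix a $\tau$-net $\mathcal N_\tau$ of the ball $\{\|Y\|\le2\}$ with at most $(5/\tau)^{nq}$ points.

**Proposition A.1.** Given $r,q,\Lambda,R$, there are $\tau_*,C>0$ such that the following holds w.h.p. for each $\Lambda$-admissible $\Theta$. Take any $\theta\in\mathcal B(R)$, any $I_0=(s_0,u_0]$ with $\tau_{I_0}\le\tau_*$, and any solution of (4) on $I_0$ with $\|Y^{s_0}\|\le1$. Then:

(a) $\|Y^{u_0}-Y^{s_0}\|\le C\tau_{I_0}^{1/8}\le1/4$.

(b) There are $w_l\ge0$ with $w(I_0)\le C$ such that, for each dyadic $I=(s,u]\subset I_0$ with $\tau=\tau_I$ and each $\hat Y\in\mathcal N_\tau$,
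$$\|Y^u-Y^s\|\le C\big(\tau^{2/5}+\tau^{1/8}w(I)\big),$$
$$\|Y^u-Y^s-G_I(\hat Y)\|\le C\big(\tau^{4/5}+\tau^{1/8}w(I)+\tau^{2/5}\|Y^s-\hat Y\|\big).$$

All constants, including those in "w.h.p.", depend only on $r,q,\Lambda,R$.

### A.1 Properties of the Initial Weights

Index the $nL$ units by $i$, and write $i\in I$ if the layer of unit $i$ is in $I$. Let $a_i,b_i\in\mathbb R^{r\times n}$ be its rows of $A_0^l$ and of $(B^l_0)^\top$.

Fix a $1/2$-net $\mathcal V$ of the sphere $\{\|v\|=1\}$ in $\mathbb R^{n\times q}$, with at most $5^{nq}$ points. Then $\|Y\|\le2\max_{v\in\mathcal V}\langle v,Y\rangle$, and the ball of radius $2$ lies in the convex hull of $4\mathcal V$.

Put $K=\log L$. Given $v\in\mathcal V$, let $\bar b_i$ be the projection of $b_iv$ onto the ball of radius $2K$, and set
$$\vartheta^l(Y)=\frac1{n\sqrt L}\sum_{i\in\{l\}}\bar b_i\cdot\Theta(a_iY).$$

For a dyadic $I=(s,u]$ and $\hat Y\in\mathcal N_{\tau_I}$, the *predictor* from $\hat Y$ is the path $P^l=\hat Y+G_{(s,l]}(\hat Y)$, for $s\le l\le u$. The *candidates* for $I$ are these predictors, the constant paths at points of $\mathcal N_{\tau_I}$, and the predictors of the dyadic parent of $I$. For any candidate, $P^{l-1}$ depends only on layers before $l$.

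**Lemma A.2.** W.h.p. the following hold for all $v\in\mathcal V$.

- **(G1)** $\|A_0^l\|_{\rm op},\|B_0^l\|_{\rm op}\le C$ for all $l$.
- **(G2)** $\frac1n\sum_i(|a_iY|-K)_+^2\le C$ for all $\|Y\|\le2$, where the sum is over all layers. The same holds for $b_i$.
- **(G3)** $\frac1n\sum_{i\in I}|\bar b_i|^2(1+|a_iY|)^2\le C(|I|+K^2)$ for all intervals $I$ and all $\|Y\|\le2$.
- **(G4)** Every predictor of a dyadic $I$ satisfies $\max_l\|P^l-\hat Y\|\le C\tau_I^{2/5}$.
- **(G5)** Let $P,P'$ be candidates for a dyadic $I$ whose norms are at most $3$. For every initial segment $I'$ of $I$,
$$\Big|\sum_{l\in I'}\big(\vartheta^l(P^{l-1})-\vartheta^l(P'^{\,l-1})\big)\Big|\le C\tau_I^{2/5}\Big(\tau_I+\max_{l\in I}\|P^{l-1}-P'^{\,l-1}\|\Big).$$

*Proof.* (G1) is the standard bound for Gaussian matrices, with a union bound over layers.

In (G2) and (G3), the square root of the left side is convex in $Y$, so it suffices to take $Y\in4\mathcal V$. In (G2), this square root has second moment at most $CLe^{-cK^2}\le1$, and it is a $4/\sqrt n$-Lipschitz function of standard Gaussians. In (G3), condition on matrices $B_0^l$ that satisfy (G1). The second moment is then at most $C|I|$, and the Lipschitz constant is at most $8K/\sqrt n$. Gaussian concentration and a union bound over $e^{Cn}$ choices give both claims.

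For (G4) and (G5), fix a dyadic scale $\tau$ and put $x=C'n\log(e/\tau)$ with $C'$ large.

Given matrices $A_0^l$ that satisfy (G1), $\langle v,P^l-\hat Y\rangle$ is a Gaussian random walk with total variance at most $C\tau/n$. Except with probability $2e^{-x}$, its maximum is at most $C\sqrt{\tau x/n}\le C\tau^{2/5}$.

For (G5), fix $\rho\in\{\tau,2\tau,4\tau,\dots\}$ with $\rho\le12$. For a unit $i$ in layer $l$, let
$$\chi_i=\bar b_i\cdot\big(\Theta(a_iP^{l-1})-\Theta(a_iP'^{\,l-1})\big)\,\mathbf 1\{\|P^{l-1}\|\le3,\ \|P^{l-1}-P'^{\,l-1}\|\le\rho\}.$$
Given the earlier layers, these variables are independent and symmetric, because $\bar b_i$ is symmetric and independent of $a_i$. Admissibility bounds the difference of the $\Theta$'s by a product of two subgaussian variables. Since $|\bar b_i|\le2K$ and $\mathbb E|\bar b_i|^2\le r$, the conditional moments satisfy
$$\mathbb E|\chi_i|^p\le p!\,(C\rho)^2(CK\rho)^{p-2},\qquad p\ge2.$$
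Bernstein's maximal inequality for martingales bounds all partial sums by $C\rho(\sqrt{n|I|x}+Kx)$, except with probability $2e^{-x}$. After division by $n\sqrt L$, the bound is
$$C\rho\Big(\sqrt{\tau\log(e/\tau)}+L^{-1/2}K\log(e/\tau)\Big)\le C\rho\,\tau^{2/5},$$
where we used $\tau\ge1/L$.

At scale $\tau$ there are at most $\exp(Cn\log(e/\tau))$ choices of $(I,v,P,P',\rho)$. For large $C'$, the total failure probability is at most $\sum_\tau(\tau/e)^n\le2e^{-n}$. ∎

### A.2 Proof of Proposition A.1

The rest of the argument is deterministic. Assume for now that $\|Y^l\|\le2$ throughout $I_0$. Take $\tau_*$ small enough that, by (G4), the predictors used below have norm at most $3$.

Let $d_l$ be the Frobenius norm of the change of $(A^l,B^l)$, so that $\sum d_l^2\le R^2$. By (G1), $\|Y^l-Y^{l-1}\|\le CL^{-1/2}$.

For a unit $i$ in layer $l$, let $h_i=a_iY^{l-1}$, and let $\tilde h_i$ be its rows of $A^lY^{l-1}$. Then $\frac1n\sum_{i\in I}|\tilde h_i-h_i|^2\le4d(I)^2$.

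**Step 1: few preactivations are large.** Cut $I_0$ into at most $L^{2/3}+1$ pieces of at most $\lceil L^{1/3}\rceil$ layers. On each piece, replace $Y^{l-1}$ by its value at the start of the piece. The squared errors, summed over all layers, are at most $CL^{2/3}$. Applying (G2) and (G3) on each piece, and (G1) to the errors, gives
$$\sum_{l\in I_0}W_l^2\le CL^{2/3},\qquad\text{where }W_l^2=\frac1n\sum_{i\in\{l\}}(|h_i|-K)_+^2,$$
and, for each interval $I\subset I_0$,
$$\frac1n\sum_{i\in I}|\bar b_i|^2(1+|h_i|)^2\le C(|I|+K^2L^{2/3})\le CL\tau_I^{1/4}.\tag{5}$$
Define
$$w_l^2=d_l^2+L^{-2/3}W_l^2,\qquad\epsilon(I)=\tau_I^{4/5}+\tau_I^{1/8}w(I).$$
Then $w(I_0)\le C$.

**Step 2: an inequality across scales.** For each dyadic $J\subset I_0$, let $P_J$ be the predictor from the net point nearest to the value of $Y$ at the start of $J$. Let $e(J)=\max_l\|Y^l-P^l_J\|$, with both endpoints of $J$ included.

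Fix a dyadic $I=(s,u]\subset I_0$ with $\tau=\tau_I$, an initial segment $I'=(s,u']$, and $\hat Y\in\mathcal N_\tau$. We claim that
$$\|Y^{u'}-Y^s-G_{I'}(\hat Y)\|\le C\epsilon(I)+C\tau^{2/5}\|Y^s-\hat Y\|+C\sum_{J\subseteq I}\tau_J^{2/5}e(J),\tag{6}$$
where $J$ runs over dyadic intervals.

Pair the vector on the left with $v\in\mathcal V$, and put $\hat h_i=a_i\hat Y$. The result is $T_1+T_2+T_3+T_4$, where
$$T_1=\frac1{\sqrt L}\sum_{l\in I'}\langle v,(B^l-B_0^l)\Theta(A^lY^{l-1})\rangle,$$
$$T_2=\frac1{n\sqrt L}\sum_{i\in I'}\bar b_i\cdot\big(\Theta(\tilde h_i)-\Theta(h_i)\big),$$
$$T_3=\frac1{n\sqrt L}\sum_{i\in I'}(b_iv-\bar b_i)\cdot\big(\Theta(\tilde h_i)-\Theta(\hat h_i)\big),$$
$$T_4=\sum_{l\in I'}\big(\vartheta^l(Y^{l-1})-\vartheta^l(\hat Y)\big).$$

*The terms $T_1$ and $T_2$.* Cauchy–Schwarz gives $|T_1|\le C\sqrt\tau\,d(I)$. Admissibility, Cauchy–Schwarz and (5) give $|T_2|\le C\tau^{1/8}d(I)$.

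*The term $T_3$.* Only the units in $\mathcal S=\{i\in I:|b_iv|>2K\}$ contribute. By (G2), $|\mathcal S|\le Cn/K^2$ and
$$|T_3|\le CL^{-1/2}\Big(\frac1n\sum_{i\in\mathcal S}|\Theta(\tilde h_i)-\Theta(\hat h_i)|^2\Big)^{1/2}.$$
If $\tau\ge L^{-1/2}$, use the linear growth of $\Theta$, the bound $|h|\le K+(|h|-K)_+$, and (G2) at $\hat Y$. This gives
$$|T_3|\le CL^{-1/2}\big(1+d(I)+W(I)\big)\le C\epsilon(I).$$
If $\tau<L^{-1/2}$, use
$$|\Theta(g)-\Theta(h)|\le C\big(K|g-h|+(|h|-K)_+\big).$$
This follows from the Lipschitz bound when $|h|\le2K$, and from linear growth otherwise. Apply it with $h=h_i$ and $g\in\{\tilde h_i,\hat h_i\}$ to get
$$|T_3|\le CL^{-1/2}\big(Kd(I)+W(I)\big)+CK\sqrt\tau\max_{l\in I}\|Y^{l-1}-\hat Y\|.$$
Here $K\sqrt\tau\le C\tau^{2/5}$. By (G4), the maximum is at most $e(I)+C\tau^{2/5}+\|Y^s-\hat Y\|$. So in both cases $|T_3|$ is bounded by the right side of (6).

*The term $T_4$.* For each $l$, telescope along the dyadic intervals $I=J_0\supset J_1\supset\dots\supset\{l\}$ that contain it:
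$$\hat Y\ \to\ P^{l-1}_{J_0}\ \to\ P^{l-1}_{J_1}\ \to\cdots\to\ P^{l-1}_{\{l\}}\ \to\ Y^{l-1}.$$

- By (G4) and (G5), the first links sum to at most $C\tau^{2/5}(\tau^{2/5}+\|Y^s-\hat Y\|)$.
- For each $J\subsetneq I$ with parent $J^+$, (G5) bounds the sum of the links from $J^+$ to $J$ by $C\tau_J^{2/5}(\tau_J+e(J)+e(J^+))$.
- Each last link joins points at distance at most $1/L$, so it contributes at most $CKL^{-3/2}$. Together these contribute at most $C\tau$.

Since $\sum_{J\subseteq I}\tau_J^{7/5}\le C\tau$, this proves (6).

**Step 3: closing the estimate.** There are $\tau/\tau'$ dyadic subintervals of $I$ at scale $\tau'$. By Cauchy–Schwarz,
$$\sum_{J\subseteq I}\tau_J^{2/5}\epsilon(J)\le\sum_{\tau'\le\tau}\Big(\tau\,\tau'^{\,1/5}+\tau^{1/2}\tau'^{\,1/40}w(I)\Big)\le C\tau^{2/5}\epsilon(I).\tag{7}$$
Let $C_*$ be the maximum of $e(J)/\epsilon(J)$ over the finitely many dyadic $J\subset I_0$. Apply (6) with $\hat Y$ the net point nearest to $Y^s$. With (7), this gives $C_*\le C+C\tau_*^{2/5}C_*$. Hence $C_*\le2C$ if $\tau_*$ is small.

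Part (b) now follows from (6), (7) and (G4). Every interval is a disjoint union of dyadic intervals, with at most two of each length. Summing the first bound of (b) over them gives (a), after decreasing $\tau_*$.

Finally we remove the assumption $\|Y^l\|\le2$. Apply the result to the longest initial segment of $I_0$ on which it holds. At the end of this segment the norm is at most $5/4$, and one more layer adds at most $CL^{-1/2}$. So the segment is all of $I_0$. ∎

## Appendix B: Proofs for the $1/\sqrt L$ Scaling

Let $\alpha=1/2$ and fix $R$. W.h.p., $\|V\|$ and the singular values of $U/\sqrt n$ lie in $[1/2,2]$. Then $\|X^0\|\le M_0:=1+2|\xi|$. Let $\Phi_I$ be the map $X^s\mapsto X^u$ computed by the layers in $I=(s,u]$.

### B.1 Stability and Invertibility

**Lemma B.1.** There are $M,C,c,\tau_1>0$ such that w.h.p., for all $\theta\in\mathcal B(R)$:

(a) $\|X^l\|\le M$ for all $l$.

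(b) If $\tau_I\le\tau_1$ and $\|X\|\le M$, then $\|\Phi_I(X)-X\|$ and $\|D\Phi_I(X)-\mathrm{Id}\|_{\rm op}$ are at most $C\tau_I^{1/8}\le1/2$.

(c) $\|X^l\Pi_{E^\perp}\|\ge c\,|\xi\Pi_{E^\perp}|$ for all $l$ and all invariant subspaces $E$.

*Proof.* (a) For any $M\ge1$, the matrices $X^l/M$ solve (4) with $\Theta(h)=a\psi(Mh)/M$. This map is admissible with $\Lambda$ independent of $M$. Cut the layers into boundedly many intervals with $\tau_I\le\tau_*$, and apply Proposition A.1(a) to them in turn, with $M=M_0,2M_0,4M_0,\dots$.

(b) Fix the resulting $M$. Let $Z^l$ be the derivative of the trajectory started at $X$, in a direction of norm $1/2$. The pair $(X^l/(2M),Z^l)$ solves (4) with
$$\Theta(h,h')=a\big(\psi(2Mh)/(2M),\ D\psi(2Mh)h'\big).$$
This map is admissible because $D\psi$ is bounded and Lipschitz. Apply Proposition A.1(a).

(c) By invariance, $(\Phi_I-\mathrm{Id})(X\Pi_E)$ has rows in $E$. By (b), $\Phi_I-\mathrm{Id}$ is $\frac12$-Lipschitz on the ball of radius $M$. Hence
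$$\|\Phi_I(X)\Pi_{E^\perp}\|\ge\|X\Pi_{E^\perp}\|-\tfrac12\|X-X\Pi_E\|=\tfrac12\|X\Pi_{E^\perp}\|.$$
Iterate over boundedly many intervals, starting from $X^0=U\xi$. ∎

Replacing $\psi$ by $a\psi(M\,\cdot)/M$, $\xi$ by $\xi/M$ and $a$ by $1$ leaves the spaces $E_j$ unchanged. It multiplies $X^l$ and $H$ by constants. So in proving Theorems 6.1 and 5.3(a) we assume $a=M=1$. Then $X^l$ solves (4) with $\Theta=\psi$.

### B.2 The Initial Weights Supply Fresh Directions

For $Q\succeq0$, let $\mathcal K(Q)=\mathbb E\,\psi(h)^\top\psi(h)$, where $h$ has independent $\mathcal N(0,Q)$ rows. The map $\mathcal K$ is continuous. Since $\psi$ is continuous and each row of $h$ has full support in the range of $Q$,
$$\operatorname{range}\mathcal K(Q)=\psi[\operatorname{range}Q].\tag{8}$$

**Lemma B.2.** For each $\epsilon>0$ there is $N_\epsilon$ such that w.h.p., for every $\|X\|\le2$, all but $N_\epsilon$ layers satisfy
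$$|Q(\psi(A_0^lX))-\mathcal K(Q(X))|\le\epsilon.$$

*Proof.* Fix $X$. The matrix $Q(\psi(A^l_0X))$ is an average of $n$ independent subexponential matrices with mean $\mathcal K(Q(X))$. It deviates by more than $\epsilon/2$ with probability at most $e^{-cn}$, independently across layers. So $N'$ or more layers deviate with probability at most $(Le^{-cn})^{N'}\le e^{-cnN'/2}$.

For large $N'$, this permits a union bound over a net of the ball of mesh $c\epsilon$. On (G1), both matrices are Lipschitz functions of $X$ on the ball, which extends the bound from the net. ∎

Given an integer $j$, let $\tau\in(2^{-j-1},2^{-j}]$ be the dyadic scale in that range, and let $m=\lceil2^{j/20}\rceil$. A *run* is a sequence of $m$ consecutive dyadic intervals at this scale. Let $\operatorname{dist}(\cdot,\hat X)$ be the $\|\cdot\|$-distance to the column space of $\hat X$.

**Lemma B.3.** For each $\nu>0$ there is $j_0$ such that, for each fixed $j\ge j_0$, the following holds w.h.p. For every run, every $\hat X\in\mathcal N_\tau$, and every unit vector $\zeta\in\mathbb R^S$ with $\zeta^\top\mathcal K(Q(\hat X))\zeta\ge\nu$, some interval $J$ of the run satisfies
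$$\operatorname{dist}(G_J(\hat X)\zeta,\hat X)\ge\sqrt{\nu\tau}/4.$$

*Proof.* Condition on matrices $A_0^l$ that satisfy Lemma B.2 with $\epsilon=\nu/4$. The vectors $G_J(\hat X)\zeta$ are then independent over the run, with laws $\mathcal N(0,s_J^2I_n)$. For large $L$,
$$s_J^2=\frac1L\sum_{l\in J}\|\psi(A_0^l\hat X)\zeta\|^2\ge\nu\tau/2.$$
The column space has dimension at most $|S|$. By a chi-squared tail bound, each distance is below $\sqrt{\nu\tau}/2$ with probability at most $e^{-cn}$. All $m$ of them are below it with probability at most $e^{-cnm}$.

Take a union bound over runs, over $\hat X$, and over a $\tau$-net of the allowed vectors $\zeta$. There are at most $e^{Cnj}$ choices, and $cm\ge2Cj$ for large $j$. By (G4), rounding $\zeta$ to the net costs at most $C\tau^{7/5}\le\sqrt{\nu\tau}/4$. ∎

### B.3 Proof of Theorem 6.1

List the countably many events given by Proposition A.1 for $\Theta=\psi$, by Lemma B.1, and by Lemma B.3 for rational $\nu$ and $j\ge j_0(\nu)$. The intersection $\mathcal E_i$ of the first $i$ events holds w.h.p. It suffices to find $i$ such that the conclusion holds with $\mu=1/i$ on $\mathcal E_i$, whenever $L\ge i$.

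Suppose there is no such $i$. Choose a counterexample $(n,L,U,\theta_0,\theta)$ for each $i$. Below, $o(1)$ refers to $i\to\infty$.

By Lemma B.1 and the Arzelà–Ascoli theorem, along a subsequence $Q(X^{\lfloor\lambda L\rfloor})$ converges uniformly to a continuous path $Q_\lambda$. Rank is lower semicontinuous, so it is constant near a point of $(\lambda_1,\lambda_2)$ where it is largest. Choose a closed interval $\mathcal I\subset(\lambda_1,\lambda_2)$ of positive length on which it is constant. On $\mathcal I$, the projection $\Pi_\lambda$ onto the range of $Q_\lambda$ is continuous, and $Q_\lambda\succeq g\Pi_\lambda$ for some $g>0$.

**The range of $Q_\lambda$ is invariant for $\lambda\in\mathcal I$.** Suppose this fails at some point. By (8) and continuity, we can shrink $\mathcal I$ and choose a rational $\nu>0$ so that each $\lambda\in\mathcal I$ has a unit vector $\zeta_\lambda$ with
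$$Q_\lambda\zeta_\lambda=0,\qquad\zeta_\lambda^\top\mathcal K(Q_\lambda)\zeta_\lambda\ge2\nu.$$
We also make $\mathcal I$ shorter than $\tau_*/2$.

Fix a large $j$. The constants below do not depend on it. Apply Proposition A.1(b) to the layers in $L\mathcal I$. They contain at least $c/(m\tau)$ disjoint runs, so on one run $\sum w_l^2\le Cm\tau$. Since $m\le C\tau^{-1/20}$, every interval $J$ of this run has $\tau^{1/8}w(J)\le C\tau^{3/5}$.

Let $s$ be the start of the run. Put $\zeta=\zeta_{s/L}$, and let $\hat X\in\mathcal N_\tau$ be nearest to $X^s$. For every endpoint $u$ of an interval of the run, Proposition A.1(b) gives
$$\|X^u-\hat X\|\le Cm\tau^{2/5}\le C\tau^{7/20}.$$
Since $\|X^s\zeta\|=o(1)$, it follows that $\|X^u\zeta\|\le C\tau^{7/20}+o(1)$.

Put $\zeta'=\Pi_{u/L}\zeta$. Then $\|X^u(\zeta-\zeta')\|=o(1)$ and $g|\zeta'|^2\le\|X^u\zeta\|^2+o(1)$. Therefore
$$\operatorname{dist}(X^u\zeta,\hat X)\le\|(X^u-\hat X)\zeta'\|+o(1)\le C\tau^{7/10}+o(1).$$
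By Proposition A.1(b) again, $G_J(\hat X)$ differs from the increment of $X$ over $J$ by at most $C(\tau^{4/5}+\tau^{3/5}+\tau^{3/4})$. So for every $J$ in the run,
$$\operatorname{dist}(G_J(\hat X)\zeta,\hat X)\le C\tau^{3/5}+o(1).$$
For large $j$ and then large $i$, we also have $\zeta^\top\mathcal K(Q(\hat X))\zeta\ge\nu$. As $3/5>1/2$, this contradicts Lemma B.3.

**The range is $E_\infty$.** Fix $\lambda\in\mathcal I$, put $l=\lfloor\lambda L\rfloor$, and let $E$ be the range of $Q_\lambda$. Then $\|X^l\Pi_{E^\perp}\|\to0$, so Lemma B.1(c) gives $E_0\subset E$. Since $E$ is invariant, $E_\infty\subset E$.

The rows of $X^l$ lie in $E_\infty$, so $E=E_\infty$. Hence $Q(X^l)\succeq(g/2)\Pi_{E_\infty}$ for large $i$. This contradicts the choice of the counterexamples. ∎

### B.4 Proof of Theorem 5.3

(a) Let $\Pi^+$ project onto $\psi[E_\infty]$. For a unit vector $z\in\mathcal Y$, put $\zeta=\Gamma^\top z$. By the definition of $\mathcal Y$, the map $z\mapsto\Pi^+\Gamma^\top z$ is injective on $\mathcal Y$. So $|\Pi^+\zeta|\ge c_1$ for a constant $c_1>0$.

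Let $\Psi^l=\psi(A^lX^{l-1})$, and let $\delta^l=D\Phi_{(l,L]}(X^l)^*(V\zeta^\top)$ be the backward signal. The gradient of $z\cdot f$ with respect to $B^l$ is $\omega L^{-1/2}\delta^l(\Psi^l)^\top/n$. Hence
$$z^\top Hz\ge\frac{\omega^2}L\sum_l\operatorname{tr}\big(Q(\delta^l)Q(\Psi^l)\big).\tag{9}$$
By Lemma B.1(b), there is $\lambda>0$ such that $\|\delta^l\Pi^+\|\ge c_1/4$ for all $l\ge(1-\lambda)L$.

Theorem 6.1 gives a layer $l_0\in[(1-\lambda)L,(1-\lambda/2)L]$ with
$$\mu\Pi_{E_\infty}\preceq Q(X^{l_0})\preceq\Pi_{E_\infty}.$$
These inequalities define a compact set of matrices with range $E_\infty$. By (8), there is a constant $g>0$ such that $\mathcal K(Q(X^{l_0}))\succeq3g\Pi^+$.

Take a small constant $\lambda'\le\lambda/2$. For $l_0<l\le l_0+\lambda'L$, we have
$$\|\Psi^l-\psi(A_0^lX^{l_0})\|\le C\big(\lambda'^{\,1/8}+|A^l-A^l_0|\big).$$
At most $R^2/\epsilon^2$ layers have $|A^l-A_0^l|>\epsilon$. So by Lemma B.2, all but boundedly many of these layers satisfy $|Q(\Psi^l)-\mathcal K(Q(X^{l_0}))|\le2g$. The rows of $\Psi^l$ lie in $\psi[E_\infty]$, so these layers have $Q(\Psi^l)\succeq g\Pi^+$.

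For large $L$ there are at least $\lambda'L/2$ of them. Then (9) gives $z^\top Hz\ge\omega^2\lambda'gc_1^2/32$.

(b) By (3), $\theta_t\in\mathcal B(|y|\sqrt T/a)$ for $t\le T$. Apply (a) to the residual $f-y$, which lies in $\mathcal Y$.

(c) While $\theta_t\in\mathcal B(1)$ and $f\ne y$, part (a) and (3) give
$$-\frac d{dt}|f-y|=\frac{(f-y)^\top H(f-y)}{|f-y|}\ge a\omega\sqrt{\mu(1)}\,|\dot\theta_t|.$$
So the path has length at most $|y|/(a\omega\sqrt{\mu(1)})<1$, and it never leaves $\mathcal B(1)$. Therefore $\dot{\mathcal L}_t\le-2\omega^2\mu(1)\mathcal L_t$ for all $t$. ∎

## Appendix C: Proof of Theorem 5.4

Let $\Pi_0$ project onto $E_0$. For $0<j<k$, let $\Pi_j$ project onto $E_j\cap E_{j-1}^\perp$, and let $\Pi_k$ project onto $E_{k-1}^\perp$. Rescaling $\psi$, $\xi$ and $\Gamma$ by constants, we may assume that $\|X^0\|\le1$ w.h.p. For $\rho\in(0,1]$, define
$$D_\rho=\sum_{j=0}^k\rho^j\Pi_j,\qquad\Theta_\rho(h)=\rho\,\psi(hD_\rho)D_\rho^{-1}.$$

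**The maps $\Theta_\rho$ are admissible uniformly in $\rho$.** We have $\Theta_\rho(h)\Pi_j=\rho^{1-j}\psi(hD_\rho)\Pi_j$. For $j\le1$, this is Lipschitz and bounded at $0$, uniformly in $\rho$.

For $j\ge2$, put $g=hD_\rho$ and $g'=g\Pi_{E_{j-2}}$. The rows of $\psi(g')$ lie in $E_{j-1}$, so $\psi(g')\Pi_j=0$. Also $g-g'=\rho^{j-1}hT_j$, where $T_j=\sum_{i\ge j-1}\rho^{i-j+1}\Pi_i$ has operator norm at most $1$. Thus
$$\Theta_\rho(h)\Pi_j=\Big(\int_0^1D\psi\big(g'+s(g-g')\big)[hT_j]\,ds\Big)\Pi_j.$$
This is a bounded Lipschitz coefficient applied to a linear function of $h$, with bounds independent of $\rho$. So it is admissible.

**The signal is small on the unit ball.** Let $\tau_*$ be given by Proposition A.1 for this admissibility constant and $R=1$. Append unused layers to reach depth $L'=\lceil L/\tau_*\rceil$, and put
$$\rho=aL^{-\alpha}\sqrt{L'}\le C\sigma.$$
For large $L$ we have $\rho\le1$.

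The matrices $Y^l=X^lD_\rho^{-1}$ solve (4) with depth $L'$ and $\Theta=\Theta_\rho$. They start at $Y^0=X^0$, and the first $L$ layers form an interval of relative length at most $\tau_*$. So w.h.p. $\|Y^L\|\le2$ for all $\theta\in\mathcal B(1)$.

The vector $\zeta=\Gamma^\top y$ lies in the range of $\Pi_k$, so $X^L\zeta=\rho^kY^L\zeta$. Hence, on $\mathcal B(1)$,
$$\mathcal L_0-\mathcal L(\theta)=y\cdot f-\tfrac12|f|^2\le\omega\big\langle V,(X^L(\theta)-X^L(\theta_0))\zeta\big\rangle\le C\omega\sigma^k.$$

**Leaving the ball is slow.** If $t_1$ is the first time at which $|\theta_t-\theta_0|=1$, then (3) gives $1\le t_1\sigma^{-2}C\omega\sigma^k$. So $t_1\ge\sigma^{2-k}/(C\omega)$, and the bound on the loss holds until that time. ∎

## Appendix D: Proof of Theorem 5.5

Here $\psi$ is the shift, $E_j$ is spanned by positions $0,\dots,j$, and $\Gamma$ reads position $k$. So the task is realizable and has order at least $k$.

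Regard $F$ in (1) as a function of $\Delta=\theta-\theta_0$. Until $\mathcal L_t\le\epsilon\mathcal L_0$, equation (2) is the ascent $\dot\Delta=\nabla F(\Delta)$, run at speed at least $\omega\sigma^{k-2}\sqrt\epsilon$. It therefore suffices to prove the following.

**Claim.** There is $C_k$ such that, for each fixed $L\ge k$ and each level $F_*>0$, the ascent from $\Delta=0$ reaches $F_*$ by time $C_k$, with probability tending to $1$ as $n\to\infty$.

**Positivity.** A *word* is a product of initial matrices and their transposes, applied to $U$ or $V$. By Wick's formula, the normalized trace of such a product of matrices converges in probability to the number of noncrossing pairings that match each matrix with its transpose (asymptotic freeness [18]). Since $U$ and $V$ are independent Gaussian vectors, every inner product of two words converges in probability to a nonnegative number.

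Call $\Delta$ *positive* if each of its matrices is a finite sum of terms $c\,ww'^\top/n$, with $w,w'$ words and $c\ge0$ independent of $n$. Write $\Delta\succeq D$ for the coefficientwise order on these formal sums.

When we evaluate $\nabla F$ at a positive $\Delta$, we replace each inner product of words by its limit. This changes the result by $o(1)$ in probability. With this convention, the coefficients of $\nabla F(\Delta)$ are polynomials with nonnegative coefficients in those of $\Delta$.

Choose consecutive windows $I_0,\dots,I_{k-1}$, each of $\lambda L=\lfloor L/k\rfloor$ layers, so that $\lambda\ge1/(2k)$. Define
$$\tilde F(\Delta)=\langle V,N_{k-1}\cdots N_0U\rangle,\qquad N_j=L^{-1/2}\sum_{l\in I_j}(B^l-B^l_0)A_0^l.$$
This function is homogeneous of degree $k$, and it consists of some of the monomials of $F$. Therefore $\Delta\succeq D\succeq0$ implies
$$\nabla F(\Delta)\succeq\nabla F(D)\succeq\nabla\tilde F(D)\succeq0,\qquad F(\Delta)\ge\tilde F(D)-o(1).\tag{10}$$

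**A seed of constant size.** Let $M_j=L^{-1/2}\sum_{l\in I_j}B_0^lA_0^l$. Given the $A_0^l$, this matrix has independent Gaussian rows with covariance at most $(C/n)I$. So $\|M_j\|_{\rm op}\le C$ with probability tending to $1$.

Put $u_0=v_0=U$ and $v_k=V$. For $1\le j<k$, put
$$v_j=M_j^\top\cdots M_{k-1}^\top V,\qquad u_j=\lambda M_{j-1}\cdots M_1v_1.$$
Let $D$ have $B^l$-component $L^{-1/2}v_{j+1}(A_0^lu_j)^\top/n$ for $l\in I_j$, and all other components zero. Then $|D|\le C$, with $C$ depending only on $k$.

Consider the monomials of $F$ that use one layer from each window. They show that $\nabla F(0)$ dominates the part of $D$ supported on $I_0$. At that part, $N_0U=\lambda v_1$ in the limit. The same monomials then show that
$$\nabla F(\nabla F(0))\succeq D.$$

At $\Delta=D$ we have $N_jv_j=v_{j+1}\cdot\frac1L\sum_{l\in I_j}\langle A_0^lu_j,A_0^lv_j\rangle$. Hence
$$\tilde F(D)=\|V\|^2\prod_{j=0}^{k-1}\frac1L\sum_{l\in I_j}\langle A_0^lu_j,A_0^lv_j\rangle.$$
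Keep only the pairings that match the two displayed copies of $A_0^l$. This shows that the $j$-th factor has limit at least $\lambda\lim\langle u_j,v_j\rangle$. Now $\langle u_0,v_0\rangle\to1$, and for $j\ge1$ we have $\langle u_j,v_j\rangle=\lambda\|v_1\|^2\to\lambda^k$. So $\tilde F(D)\ge c$ with probability tending to $1$, where $c>0$ depends only on $k$.

**The seed blows up.** Let $\dot D_t=\nabla\tilde F(D_t)$ with $D_0=D$. Euler's identity gives
$$\frac d{dt}|D_t|^2=2k\tilde F,\qquad\frac d{dt}\tilde F=|\nabla\tilde F|^2\ge\frac{k^2\tilde F^2}{|D_t|^2}.$$
So $\tilde F/|D_t|^k$ is nondecreasing, and therefore $\frac d{dt}\tilde F\ge c\tilde F^{\,2-2/k}$. For $k\ge3$ the exponent exceeds $1$. Thus $\tilde F(D_t)$ passes every level before a time $T_k$ that depends only on $k$.

**Comparison.** Let $\Delta_{(i)}$ and $D_{(i)}$ be the Euler iterates of the two ascents, with step $1/m$. By (10), the iterates $\Delta_{(i)}$ increase, $\Delta_{(m)}\succeq\nabla F(0)$, and $\Delta_{(2m)}\succeq D$. By induction, $\Delta_{(2m+i)}\succeq D_{(i)}$. For fixed $m$, it follows that
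$$F(\Delta_{(2m+i)})\ge\tilde F(D_{(i)})-o(1)\qquad\text{for all }i\le mT_k.\tag{11}$$

Suppose the ascent of $F$ stays below $F_*$ up to time $C_k=T_k+2$. Stop the ascent of $\tilde F$ at the first time $t_1\le T_k$ at which $\tilde F\ge F_*+1$.

Along a gradient ascent, the squared displacement is at most the elapsed time multiplied by the gain in value. So both curves stay in a ball whose radius does not depend on $n$. For fixed $L$ and bounded initial operator norms, $F$, $\tilde F$ and their gradients are Lipschitz on such balls, uniformly in $n$. Both Euler schemes therefore have error $O(1/m)$, uniformly in $n$.

Now (11) gives
$$F(\Delta_{2+t_1})\ge F_*+1-O(1/m)-o(1).$$
Fix $m$ large and let $n\to\infty$. The supposition then fails with probability tending to $1$, which proves the claim. ∎
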